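\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{Local Maxima of the Likelihood in Continuous-Time Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of the coefficients of a stable continuous-time linear Gaussian system with independent system and observation noises. We work in the limit of a long stationary record, with a fitted state dimension at least as large as the true one. We prove that every local maximum at which the fitted system noise is nonsingular is a global maximum, provided that the autocovariance matrices of the observed signal are irreducible. Irreducibility holds for every scalar observation and for almost every system in any dimension. Examples show that neither nonsingularity nor irreducibility can be dropped. Under the same assumptions, the stable fixed points of the population EM algorithm are exactly the models that reproduce the law of the observation. Nevertheless, EM is not globally convergent: with two states and two sensors, it stays away from the maximum for an open set of true systems and an open set of starting points.
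\end{abstract}

\section{Introduction}

A filter or a smoother can be used only after the coefficients of the model have been estimated. We consider this estimation problem for the system
\begin{align}
\label{eq-X} dX_t&=aX_t\,dt+b\,dV_t,\\
\label{eq-Y} dY_t&=cX_t\,dt+dW_t,
\end{align}
where $V$ and $W$ are independent Brownian motions, only $Y$ is observed, and the constant matrices $a$, $b$ and $c$ are all unknown. A nonsingular covariance of the observation noise can be read off from the quadratic variation of $Y$, so we have normalized it to the identity.

The standard method is maximum likelihood, often computed by the EM algorithm \citep{DLR,SS,DZ,EK}. Its E-step is an expectation under the smoothing distribution. \citet{Kurisaki} represents this distribution as the smoothed mean plus an Ornstein--Uhlenbeck process, and proposes to carry out the E-step by sampling from it. However accurate the E-step is, EM remains a local ascent method for a nonconcave function. Its success therefore depends on whether the likelihood has \emph{spurious} local maxima, that is, local maxima which are not global, and in particular on whether they survive when the model is correct and the record is infinitely long.

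For scalar ARMA models, \citet{AS} showed that they do not, and \citet{StS} treated vector moving averages. \citet{SD} recently proved asymptotic unimodality when the system is known and only the Kalman gain is estimated, and they leave proofs for joint estimation to future work. A related literature optimizes over all linear systems of a given order. There, minimal critical points are globally optimal, in rational approximation \citep{BO} and in LQG control \citep{TZL}; see \citet{USPZT} for filtering. \citet{ZT} proved that full-order LQG control has no spurious local minima.

These results do not cover (\ref{eq-X})--(\ref{eq-Y}) with several sensors. The independence of $V$ and $W$ ties the Kalman gain to the observation matrix through $k=\gamma c^\top$, with $\gamma$ symmetric. This is a nonconvex constraint, and we shall see that it can create spurious maxima.

In this paper, we locate the spurious maxima of the limiting likelihood in arbitrary dimensions. Throughout, the true system is stationary, the drift matrices are stable, and the fitted state dimension is at least the true one. Call the true system irreducible if the autocovariance matrices of $cX$ at nonnegative lags have no common nontrivial invariant subspace in the space where $cX$ takes its values. This is automatic for one sensor and generic for several. Our main result, Theorem~\ref{main-theorem}, states that \emph{for an irreducible system, every local maximum with $bb^\top$ nonsingular reproduces the law of $Y$}. The true system noise may be singular. For a reducible system, the theorem shows that such a local maximum fits one group of sensors exactly and ignores the rest.

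Both assumptions are needed. Two independent channels, one of them weak, produce a spurious maximum with nonsingular noise. Moreover, an open set of systems with two states and two sensors has a spurious maximum, which for irreducible systems must have singular noise. Thus the only spurious maxima of a generic system are those at which the fitted system noise loses rank, and they do occur.

These results have direct consequences for the population EM algorithm with nonsingular system noise. For an irreducible system, its stable fixed points are exactly the global maxima. For any true system and almost every starting point, a limit that is a minimal model is a global maximum. On the other hand, the second example traps an open set of starting points, so no unconditional global convergence theorem can hold.

The proof starts with the optimal projection argument of \citet{BH} and \citet{TZL}, which identifies the fitted state space with the true one. In the unconstrained problem this finishes the minimal case. Here it leaves an antisymmetric Lagrange multiplier. The new ingredient is a family of rotations, built from this multiplier, which changes the filter without changing the joint covariance of the true state and its estimate. It yields an explicit direction of second-order improvement. For non-minimal models we move the redundant modes along level sets, an idea familiar from \citet{FA}; non-minimal realizations in the unconstrained problem are treated by \citet{ZT}.

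Section~\ref{section-scalar} recalls the case of one sensor. Section~\ref{section-main} proves the main theorem, and Section~\ref{section-EM} applies it to the EM algorithm. Section~\ref{section-examples} constructs the two examples. Section~\ref{section-application} gives a consequence for finite records.

\section{One-dimensional Case}\label{section-scalar}

We first explain why a scalar observation is easy, following the idea of \citet{AS}. With an $n$-dimensional state, the spectral density of $dY_t/dt$ is $\Phi=1+u/d$. Here $d>0$ is a monic polynomial of degree $n$ in $\omega^2$, and $u\geq0$ is a polynomial in $\omega^2$ of lower degree. By spectral factorization, every such pair comes from a model, possibly with singular system noise. If the true density is $\Phi_*=1+u_*/d_*$, maximizing the limiting likelihood amounts to minimizing
\[
\frac1{4\pi}\int_\R\left(\frac{\Phi_*}{\Phi}-\log\frac{\Phi_*}{\Phi}-1\right)d\omega .
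\]
Along the segment from $(u,d)$ to $(u_*,d_*)$, the density is
\[
\Phi+\frac{\tau d_*}{(1-\tau)d+\tau d_*}(\Phi_*-\Phi),\qquad 0\leq\tau\leq1 .
\]
At each frequency it moves monotonically towards $\Phi_*$. Hence the criterion decreases strictly unless $\Phi=\Phi_*$.

With several sensors this argument fails, since interpolating matrix numerators and scalar denominators does not preserve the state dimension. We work instead with the Kalman--Bucy filter. The relation $k=\gamma c^\top$ then requires $ck$ to be symmetric. This is no restriction for one sensor, but for $p$ sensors it consists of $p(p-1)/2$ quadratic equations.

\section{Local maxima of the limiting likelihood}\label{section-main}

A square matrix is called stable if its eigenvalues have negative real parts. We write $|A|$, $A^\dagger$ and $A^+$ for the Frobenius norm, the conjugate transpose and the Moore--Penrose inverse.

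Let the $p$-dimensional observation be generated by
\[
dX^*_t=a_*X^*_t\,dt+b_*\,dV_t,\qquad dY_t=c_*X^*_t\,dt+dW_t\qquad(t\in\R),
\]
where $a_*$ is stable, $b_*$ is arbitrary, and $X^*$ is the stationary solution, of dimension $n_*$ and covariance $\Sigma_*$. Put $q_*=b_*b_*^\top$ and
\[
z(t)=E[c_*X^*_t(c_*X^*_0)^\top]=z(-t)^\top .
\]
Let $\mathcal R$ be the range of $z(0)$. Each $z(t)$ maps into $\mathcal R$ and vanishes on $\mathcal R^\perp$. We call the true system \emph{irreducible} if $\{0\}$ and $\mathcal R$ are the only subspaces of $\mathcal R$ invariant under $z(t)$ for all $t\geq0$. Taking orthogonal complements shows that $t\leq0$ gives the same notion.

\begin{remark}\label{remark-generic}
Irreducibility is trivial for $p=1$. In general, it holds if the nonzero eigenvalues of $z(0)=c_*\Sigma_*c_*^\top$ are simple and the corresponding eigenvectors satisfy $v_i^\top c_*a_*\Sigma_*c_*^\top v_j\neq0$ for all $i,j$. Indeed, an invariant subspace is then spanned by some of the $v_j$ and is preserved by $z'(0+)$. When $q_*$ is nonsingular, $(a_*,\Sigma_*,c_*)$ are coordinates, and these expressions are nonzero linear functions of $a_*$. Hence Lebesgue almost every $(a_*,q_*,c_*)$ is irreducible.
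\end{remark}

Fix $n\geq n_*$. Let $\overline\Theta$ be the set of $\theta=(a,q,c)$, where $a$ is a stable $n\times n$ matrix, $q=bb^\top$ is positive semidefinite, and $c$ is a $p\times n$ matrix. Let $\Theta$ be the open subset where $q$ is positive definite. The spectral density of the model is
\begin{align}\label{eq-Phi}
\Phi_\theta(\omega)=I+c(i\omega-a)^{-1}q(-i\omega-a^\top)^{-1}c^\top=I+Z+Z^\dagger,
\end{align}
where $Z=c(i\omega-a)^{-1}\Sigma c^\top$ and $a\Sigma+\Sigma a^\top+q=0$. With $\Phi_*$ the true density, define
\begin{align}\label{eq-L}
L(\theta)=\frac1{4\pi}\int_\R\left\{\tr(\Phi_\theta^{-1}\Phi_*)-\log\det(\Phi_\theta^{-1}\Phi_*)-p\right\}d\omega .
\end{align}
Up to a constant, $-L$ is the limiting log-likelihood per unit time (see Appendix~\ref{appendix-limit}). Local maxima of the likelihood are thus local minimizers of $L$.

We have $L\geq0$, with equality exactly when $\Phi_\theta=\Phi_*$. The function $L$ is continuous on $\overline\Theta$ and real analytic on $\Theta$, jointly with the true coefficients. It is invariant under linear changes of the state variable. Adding unobserved states to the true model and then adding $\delta I$ to $q$ shows that
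\begin{align}\label{eq-inf}
\inf_{\Theta}L=0 .
\end{align}

We begin by expressing $L$ as a prediction error. For $\theta\in\Theta$, the Riccati equation
\begin{align}\label{eq-Riccati}
a\gamma+\gamma a^\top+q-\gamma c^\top c\gamma=0
\end{align}
has a unique symmetric solution for which $f=a-kc$ is stable, where $k=\gamma c^\top$, and this solution is positive definite \citep{KSH}. We call $\theta$ \emph{minimal} if $(f,k)$ is controllable and $(c,f)$ is observable, that is, if its Kalman--Bucy filter has no redundant state.

For any triple $(f,k,c)$ with $f$ stable, whether or not it comes from a model, put
\[
\hat X_t=\int_{-\infty}^te^{f(t-s)}k\,dY_s,\qquad
\mathcal E(f,k,c)=E\big[|c_*X^*_0-c\hat X_0|^2\big].
\]

\begin{lemma}\label{lemma-prediction}
The map $\theta\mapsto(f,\gamma,c)$ is a diffeomorphism of $\Theta$ onto an open set of triples with $\gamma$ symmetric. Moreover, $2L(\theta)-\mathcal E(f,\gamma c^\top,c)$ does not depend on $\theta$.
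\end{lemma}

\begin{proof}
The inverse map is $a=f+\gamma c^\top c$, $q=-f\gamma-\gamma f^\top-\gamma c^\top c\gamma$. The image is described by the stability of $f$ and $a$ and the positivity of $q$, so it is open. Since $f$ is stable, the implicit function theorem shows that $\gamma$ is smooth in $\theta$.

Substituting (\ref{eq-Riccati}) into (\ref{eq-Phi}) gives the usual factorization
\begin{align}\label{eq-factor}
\Phi_\theta^{-1}=G^\dagger G,\qquad G=I-c(i\omega-f)^{-1}k,
\end{align}
and $\det G=\det(i\omega-a)/\det(i\omega-f)$. For stable real matrices $a,a'$ of the same size, factoring the determinants gives
\begin{align}\label{eq-log}
\frac1{2\pi}\int_\R\log\frac{|\det(i\omega-a')|^2}{|\det(i\omega-a)|^2}\,d\omega=\tr a-\tr a' .
\end{align}
Hence the integral of $\log\det\Phi_\theta$ against $d\omega/2\pi$ is $\tr(ck)$. Furthermore,
\[
\tr(\Phi_\theta^{-1}\Phi_*)-p=\tr\{G(\Phi_*-I)G^\dagger\}+|I-G|^2-2\operatorname{Re}\tr(I-G).
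\]
The first two terms integrate to $\mathcal E(f,k,c)$, by the independence of $X^*$ and $W$, and the last integrates to $-\tr(ck)$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{prop-minimal}
Let $\theta\in\Theta$ be a minimal critical point of $L$ with positive semidefinite Hessian. Then $L(\theta)=0$.
\end{proposition}

\begin{proof}
By a change of the state variable we may assume that $\gamma=I$, so that $k=c^\top$. We use the coordinates $(f,\gamma,c)$.

\medskip\noindent\emph{Step 1: First-order conditions.}
The drift matrix of $(X^*,\hat X)$, its covariance matrix, and the observability Gramian of the output $(c_*,-c)$ can be written as
\[
\mathbf A=\begin{pmatrix}a_*&0\\kc_*&f\end{pmatrix},\qquad
\mathbf S=\begin{pmatrix}\Sigma_*&U\\U^\top&S\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}\ast&-R^\top\\-R&N\end{pmatrix}.
\]
They satisfy
\[
\mathbf A\mathbf S+\mathbf S\mathbf A^\top+\diag(q_*,kk^\top)=0,\qquad
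\mathbf A^\top\mathbf G+\mathbf G\mathbf A+(c_*,-c)^\top(c_*,-c)=0 .
\]
The matrix $N$ is the observability Gramian of $(c,f)$, and $S$ dominates the controllability Gramian of $(f,k)$. Both are therefore positive definite. Differentiating the first equation and pairing it with $\mathbf G$, we find
\begin{align*}
\tfrac12\nabla_f\mathcal E&=NS-RU,\\
\tfrac12\nabla_k\mathcal E&=Nk+(NU^\top-R\Sigma_*)c_*^\top,\\
\tfrac12\nabla_c\mathcal E&=cS-c_*U .
\end{align*}
Since $\nabla_f\mathcal E=0$, the matrix $RU=NS$ has rank $n$. Thus $n_*=n$ and $U$ is invertible. Replacing $X^*$ by $SU^{-1}X^*$, we may assume that $U=S$ and $R=N$. Put
\[
P=\Sigma_*-S,\qquad D=c_*-c,\qquad \kappa=k-Pc_*^\top,\qquad H=DS .
\]
Then $\nabla_k\mathcal E=2N\kappa$ and $\nabla_c\mathcal E=-2H$. As $k=\gamma c^\top$, stationarity in $c$ and in $\gamma$ gives
\begin{align}\label{eq-stationary}
N\kappa=H^\top,\qquad c^\top H+H^\top c=0 .
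\end{align}
When $U=S$, the lower two blocks of the equation for $\mathbf S$ are equivalent to
\begin{align}\label{eq-blocks}
fS=-Sa_*^\top-kc_*\Sigma_*,\qquad
a_*S+Sa_*^\top+Pc_*^\top c_*P=\kappa\kappa^\top ,
\end{align}
and for every output matrix $c'$ we have
\begin{align}\label{eq-error}
\mathcal E(f,k,c')=\tr(c_*Pc_*^\top)+\tr\{(c_*-c')S(c_*-c')^\top\}.
\end{align}

Suppose that $H=0$. Then $c=c_*$ and $k=Pc_*^\top$. By (\ref{eq-blocks}), $P$ solves the Riccati equation of the true system, and $f=a_*-kc_*$. The factorization (\ref{eq-factor}), which uses only the Riccati equation, gives $\Phi_\theta=\Phi_*$. It remains to derive a contradiction from $H\neq0$.

\medskip\noindent\emph{Step 2: The multiplier.}
Let $cv=0$. Along the line $\gamma=I+\tau vv^\top$, the triple $(f,k,c)$ does not change, so $L$ is constant. Since the Hessian is positive semidefinite, this direction belongs to its kernel. The gradient of $L$ in $c$ along the line is $-H+H\gamma=\tau Hvv^\top$. Hence $Hv=0$, and we can write $H=Jc$ with $J=Hc^+\neq0$.

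For a $p\times p$ matrix $M$, define
\[
c(M)=c+McS^{-1},\qquad k(M)=c^\top-N^{-1}c^\top M^\top .
\]
The failure of symmetry of their product is
\begin{align}\label{eq-g}
g(M)=c(M)k(M)-\{c(M)k(M)\}^\top=MB-BM^\top-MCM^\top,
\end{align}
where
\[
B=c(S^{-1}+N^{-1})c^\top,\qquad C=c(S^{-1}N^{-1}-N^{-1}S^{-1})c^\top .
\]
By (\ref{eq-stationary}), $c(J)=c_*$ and $k(J)=Pc_*^\top$. Since $P$ is symmetric, $g(J)=0$.

Let $\Pi$ be the orthogonal projection onto the range $\mathcal U$ of $c$, and put $J_1=\Pi J$ and $J_2=(I-\Pi)J$. We have $J=J\Pi$, and $J_1$ is antisymmetric by (\ref{eq-stationary}). The equations $\Pi g(J)\Pi=0$ and $(I-\Pi)g(J)\Pi=0$ read
\[
J_1(B+CJ_1)=-BJ_1,\qquad J_2(B+CJ_1)=0 .
\]
The matrix $B$ is positive definite on $\mathcal U$. If $u\in\mathcal U$ and $(B+CJ_1)u=0$, the first equation gives $J_1u=0$, and then $Bu=0$ and $u=0$. Thus $B+CJ_1$ maps $\mathcal U$ onto itself, and $J_2=0$. We conclude that $J=\Pi J\Pi$ is antisymmetric and
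\begin{align}\label{eq-J}
JB+BJ+JCJ=0 .
\end{align}
Let $\Pi_J=JJ^+=J^+J$. Multiplying (\ref{eq-J}) on the left by $I-\Pi_J$ shows that $B$ preserves the range of $J$. Multiplying it by $J^+$ on both sides, we then obtain
\begin{align}\label{eq-J2}
\Pi_JB=B\Pi_J,\qquad \Pi_JC\Pi_J=-(J^+B+BJ^+).
\end{align}

\medskip\noindent\emph{Step 3: A rotation that preserves the error.}
The matrix $O_\tau=\exp(-\tau J^+)$ is orthogonal. Put
\[
M_\tau=(I-O_\tau)J=\tau\Pi_J-\frac{\tau^2}2J^++O(\tau^3)
\]
and
\[
c_\tau=c(M_\tau),\qquad k_\tau=k(M_\tau),\qquad f_\tau=f-(k_\tau-k)c_*\Sigma_*S^{-1}.
\]
Since $J-M_\tau=O_\tau J$, we have
\begin{align}\label{eq-rotation}
c_*-c_\tau=O_\tau D,\qquad k_\tau-Pc_*^\top=\kappa O_\tau^\top .
\end{align}
Therefore $(f_\tau,k_\tau)$ satisfies both equations in (\ref{eq-blocks}) with the same $S$. For small $\tau$ the matrix $f_\tau$ is stable, so the covariance $\mathbf S$ is unchanged and (\ref{eq-error}) holds with $(f_\tau,k_\tau)$ in place of $(f,k)$. In particular, $\mathcal E(f_\tau,k_\tau,c_\tau)$ is constant. This curve violates the symmetry constraint only at second order: by (\ref{eq-g}) and (\ref{eq-J2}),
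\begin{align}\label{eq-gtau}
g(M_\tau)=\frac{\tau^2}2(J^+B+BJ^+)+O(\tau^3).
\end{align}

\medskip\noindent\emph{Step 4: Restoring the constraint lowers the error.}
For small $\tau$, the matrix $k_\tau$ vanishes on $\mathcal U^\perp$ and is injective on $\mathcal U$. Hence $k_\tau^+$ is smooth and $k_\tau^+k_\tau=\Pi$. Define
\[
\tilde c_\tau=c_\tau-\tfrac12g(M_\tau)k_\tau^+ .
\]
Then $\tilde c_\tau k_\tau$ is symmetric, and $\tilde c_\tau$ has range $\mathcal U$. With $\Delta_\tau=k_\tau-\tilde c_\tau^\top$, the matrix
\[
\gamma_\tau=I+\Delta_\tau(\tilde c_\tau^+)^\top+\tilde c_\tau^+\Delta_\tau^\top-\tilde c_\tau^+(\tilde c_\tau\Delta_\tau)(\tilde c_\tau^+)^\top
\]
is symmetric and smooth in $\tau$, and it satisfies $\gamma_0=I$ and $\gamma_\tau\tilde c_\tau^\top=k_\tau$. By Lemma~\ref{lemma-prediction}, $(f_\tau,\gamma_\tau,\tilde c_\tau)$ defines a smooth curve $\theta_\tau$ in $\Theta$ through $\theta$. Using (\ref{eq-error}), (\ref{eq-rotation}), (\ref{eq-gtau}) and $k^+SD^\top=k^+c^\top J^\top=J^\top$, we obtain
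\begin{align*}
2L(\theta_\tau)-2L(\theta)&=\tr\{g(M_\tau)k_\tau^+SD^\top O_\tau^\top\}+O(\tau^4)\\
&=\frac{\tau^2}2\tr\{(J^+B+BJ^+)J^\top\}+O(\tau^3)\\
&=-\tau^2\tr(\Pi_JB)+O(\tau^3).
\end{align*}
The range of $J$ is a nonzero subspace of $\mathcal U$, so $\tr(\Pi_JB)>0$. As $\theta$ is a critical point, this contradicts the assumption on the Hessian.
\end{proof}

We now turn to models with redundant states.

\begin{proposition}\label{prop-nonminimal}
Let $\theta\in\Theta$ be a local minimizer of $L$ which is not minimal, and let $\Pi$ be the orthogonal projection onto the range of $c$. Then $\Pi\Phi_\theta\Pi=\Pi\Phi_*\Pi$, and $(I-\Pi)z(t)\Pi=0$ either for all $t\geq0$ or for all $t\leq0$.
\end{proposition}

\begin{proof}
The assertion is trivial if $c=0$, so let $c\neq0$, and again take $\gamma=I$. The prediction error is a convex quadratic functional of the kernel $h(t)=ce^{ft}c^\top$. Its gradient is $-2r$, where
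\begin{align}\label{eq-r}
r(t)=z(t)-h(t)-\int_0^\infty h(s)z(t-s)\,ds\qquad(t\geq0).
\end{align}
Stationarity in $c$ means that
\begin{align}\label{eq-grad-c}
\int_0^\infty e^{ft}c^\top r(t)^\top dt+\int_0^\infty e^{f^\top t}c^\top r(t)\,dt=0 .
\end{align}

Suppose first that $(c,f)$ is not observable. In a suitable orthonormal basis,
\[
f=\begin{pmatrix}f_{11}&0\\f_{21}&f_{22}\end{pmatrix},\qquad c=(c_1,\ 0),
\]
with nonempty blocks. Changing $(f_{21},f_{22})$ leaves $ce^{ft}$ unchanged, and hence also $h$, $r$ and $L$. A small change therefore gives another local minimizer, which again satisfies (\ref{eq-grad-c}). The stable matrices form a connected open set, so by analyticity (\ref{eq-grad-c}) holds for every $f_{21}$ and every stable $f_{22}$. For $f_{22}=-\lambda I$, its lower block is
\[
f_{21}\int_0^\infty e^{-\lambda t}v(t)\,dt=0,\qquad v(t)=\int_t^\infty e^{f_{11}(s-t)}c_1^\top r(s)^\top ds .
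\]
Since $f_{21}$ and $\lambda>0$ are arbitrary, $v=0$. Differentiating gives $r(t)\Pi=0$. As $h=\Pi h\Pi$, multiplying (\ref{eq-r}) by $I-\Pi$ and $\Pi$ yields $(I-\Pi)z(t)\Pi=0$ for $t\geq0$.

Suppose next that $(f,c^\top)$ is not controllable. Equation (\ref{eq-grad-c}) is symmetric under $(f,r)\mapsto(f^\top,r^\top)$, so the same argument gives $\Pi r(t)=0$. Put
\[
w(t)=\int_0^\infty e^{fs}c^\top z(t-s)(I-\Pi)\,ds .
\]
The second integral in (\ref{eq-grad-c}) now vanishes, and so does the first. Since $(I-\Pi)r=(I-\Pi)z$, this gives $w(0)=0$. By (\ref{eq-r}), we have $\Pi z(t)(I-\Pi)=cw(t)$ for $t\geq0$. Hence
\[
w'(t)=fw(t)+c^\top z(t)(I-\Pi)=(f+c^\top c)w(t)\qquad(t\geq0),
\]
and $w=0$ on $[0,\infty)$. After transposition, $(I-\Pi)z(t)\Pi=0$ for $t\leq0$.

In both cases $\Pi r\Pi=0$. Thus $h$ minimizes the prediction error over all kernels in the problem whose observation is $\Pi Y$. Lemma~\ref{lemma-prediction} and (\ref{eq-inf}), applied to that problem, give $\Pi\Phi_\theta\Pi=\Pi\Phi_*\Pi$.
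\end{proof}

The two propositions combine into our main result.

\begin{theorem}\label{main-theorem}
Let $n\geq n_*$, and consider $L$ on the set $\Theta$ of stable models with nonsingular system noise.
\begin{enumerate}
\item[(1)] If the true system is irreducible, every local minimizer satisfies $\Phi_\theta=\Phi_*$.
\item[(2)] For any true system, every local minimizer satisfies $\Pi\Phi_\theta\Pi=\Pi\Phi_*\Pi$, where $\Pi$ is the orthogonal projection onto the range of $c$. Moreover, $(I-\Pi)z(t)\Pi=0$ for all $t\geq0$ or for all $t\leq0$.
\item[(3)] For any true system, the Hessian has a negative eigenvalue at every minimal critical point with $L(\theta)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (3) is Proposition~\ref{prop-minimal}. It implies that a minimal local minimizer has $\Phi_\theta=\Phi_*$. Then $z(t)=\Pi z(t)\Pi$, so (2) holds. In the remaining case, (2) is Proposition~\ref{prop-nonminimal}.

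To prove (1), let $\mathcal U$ be the range of $c$. By (2), it is invariant under the symmetric matrix $z(0)$, so $\mathcal U=(\mathcal U\cap\mathcal R)\oplus(\mathcal U\cap\mathcal R^\perp)$. By (2) and irreducibility, $\mathcal U\cap\mathcal R$ is $\mathcal R$ or $\{0\}$. In the first case,
\[
\Phi_*-I=\Pi(\Phi_*-I)\Pi=\Pi(\Phi_\theta-I)\Pi=\Phi_\theta-I .
\]
Otherwise $\mathcal R\neq\{0\}$ and $\mathcal U\perp\mathcal R$. Then $\Phi_\theta=I$, and so $c=0$ because $q$ is nonsingular. For $c'=ue_1^\top$ with $0\neq u\in\mathcal R$, however,
\[
L(a,q,\epsilon c')=L(a,q,0)-\frac{\epsilon^2}{4\pi}\int_\R\tr\{(\Phi_*-I)(\Phi_{(a,q,c')}-I)\}\,d\omega+O(\epsilon^4).
\]
The integral is positive, since $\Phi_{(a,q,c')}-I$ is a positive multiple of $uu^\top$ at every frequency. This contradicts local minimality.
\end{proof}

\section{The EM algorithm}\label{section-EM}

In continuous time, EM keeps the system noise fixed, since it is determined by the quadratic variation of the completed path. A nonsingular $q$ can be made the identity by a change of state variable. We therefore consider the set $\Theta_1$ of pairs $\theta=(a,c)$ with $a$ stable and $q=I$, and regard $\theta$ as an $(n+p)\times n$ matrix. In the coordinates $(q^{-1/2}aq^{1/2},cq^{1/2},q)$ on $\Theta$, the function $L$ does not depend on $q$. Hence Theorem~\ref{main-theorem} also holds on $\Theta_1$.

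In its stationary form, the representation of \citet{Kurisaki} writes a sample from the smoothing distribution as
\[
\tilde X_s=\xi_s+\int_\R\mathrm{Cov}(\xi_s,\xi_u)c^\top dY_u,\qquad
d\xi_s=(a+\phi)\xi_s\,ds+d\tilde V_s .
\]
Here $\tilde V$ is a Brownian motion independent of $Y$, and $\phi$ is the symmetric solution of $\phi^2+a^\top\phi+\phi a=c^\top c$ with $a+\phi$ stable. When $Y$ has its true law, the spectral densities of $\xi$ and $\tilde X$ are
\[
K=\{(i\omega-a)^\dagger(i\omega-a)+c^\top c\}^{-1},\qquad \Psi=K+Kc^\top\Phi_*cK .
\]
The sufficient statistics of the complete data are $\int\tilde X\tilde X^\top ds$, $\int d\tilde X\,\tilde X^\top$ and $\int dY\tilde X^\top$. Their means per unit time are
\begin{gather*}
\Gamma=\int_\R\Psi\,\frac{d\omega}{2\pi},\qquad
\Gamma_1=-\frac12I+\int_\R\operatorname{Re}(i\omega\Psi)\frac{d\omega}{2\pi},\qquad
\Gamma_2=\int_\R\Phi_*cK\,\frac{d\omega}{2\pi},
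\end{gather*}
where the real part is taken entrywise and $-\frac12I$ is the It\^o correction. Accordingly, the \emph{population EM algorithm} maximizes
\[
Q(\theta'\mid\theta)=\tr(a'\Gamma_1^\top)+\tr(c'\Gamma_2^\top)-\tfrac12\tr(\theta'\Gamma\theta'^\top),
\]
and its update is $\mathsf M(\theta)=(\Gamma_1\Gamma^{-1},\Gamma_2\Gamma^{-1})$.

\begin{lemma}\label{lemma-EM}
The map $\mathsf M$ is real analytic from $\Theta_1$ to itself, and $\mathsf M(\theta)=\theta-\nabla L(\theta)\Gamma^{-1}$. If $\delta=\mathsf M(\theta)-\theta$, $0\leq s\leq1$ and $\theta+s\delta\in\Theta_1$, then
\begin{align}\label{eq-descent}
L(\theta+s\delta)\leq L(\theta)-\frac s2\tr(\delta\Gamma\delta^\top).
\end{align}
\end{lemma}

\begin{proof}
The three integrands are rational functions of $(\theta,\omega)$ and are $O((1+\omega^2)^{-1})$, uniformly in a complex neighbourhood of each $\theta$. Since $\Gamma$ is positive definite, $\mathsf M$ is analytic. The matrix $\operatorname{Re}(i\omega\Psi)$ is antisymmetric. Thus $a'=\Gamma_1\Gamma^{-1}$ satisfies $a'\Gamma+\Gamma a'^\top=-I$ and is stable.

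For fixed $\omega$, consider the complex Gaussian density
\[
p_\theta(x,y)=\pi^{-n-p}|\det(i\omega-a)|^2\exp\{-|(i\omega-a)x|^2-|y-cx|^2\}.
\]
Under it, $y$ has covariance $\Phi_\theta$, and given $y$ the vector $x$ has mean $Kc^\top y$ and covariance $K$. Draw $y$ with covariance $\Phi_*$, and then draw $x$ from this conditional law. Jensen's inequality gives
\[
E\left[\log\frac{p_\theta(y)}{p_{\theta'}(y)}\right]\leq E\left[\log\frac{p_\theta(x,y)}{p_{\theta'}(x,y)}\right].
\]
Integrating against $d\omega/4\pi$ and using (\ref{eq-log}), we obtain
\[
L(\theta')-L(\theta)\leq Q(\theta\mid\theta)-Q(\theta'\mid\theta)\qquad(\theta'\in\Theta_1).
\]
The two sides agree at $\theta'=\theta$, so their gradients agree there. This gives the formula for $\mathsf M$. At $\theta'=\theta+s\delta$, the right-hand side equals $-(s-s^2/2)\tr(\delta\Gamma\delta^\top)$.
\end{proof}

A fixed point is called \emph{stable} if, for each of its neighbourhoods, every orbit starting sufficiently close to the point remains in that neighbourhood.

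\begin{theorem}\label{theorem-EM}
Let $n\geq n_*$ and $\theta_{j+1}=\mathsf M(\theta_j)$.
\begin{enumerate}
\item[(1)] Every orbit either converges to a critical point of $L$ in $\Theta_1$, or eventually stays outside each compact subset of $\Theta_1$.
\item[(2)] If the true system is irreducible, the stable fixed points are exactly the parameters with $\Phi_\theta=\Phi_*$.
\item[(3)] For any true system and Lebesgue almost every $\theta_0$, an orbit with a minimal accumulation point in $\Theta_1$ converges to a parameter with $\Phi_\theta=\Phi_*$.
\end{enumerate}
\end{theorem}

This follows from Theorem~\ref{main-theorem} and Lemma~\ref{lemma-EM} by standard arguments for descent methods, which we give in Appendix~\ref{appendix-EM}. The theorem does not prevent an orbit from leaving $\Theta_1$ in the limit or from converging to a non-minimal model. The next section shows that failures occur on open sets of starting points.

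\section{Spurious maxima}\label{section-examples}

We first show that irreducibility cannot be omitted from Theorem~\ref{main-theorem}(1).

\begin{proposition}{\bf (An ignored sensor)}\label{prop-ignored}\\
Let $n_*=p=2$, $a_*=-I$, $q_*=2I$ and $c_*=\diag(1,\epsilon)$. For every $n\geq2$, and all $\epsilon>0$ sufficiently small depending on $n$, the function $L$ has a local minimizer in $\Theta$ with $L>0$.
\end{proposition}

\begin{proof}
Let $\mathsf S$ be the shift, $\mathsf Se_j=e_{j+1}$ and $\mathsf Se_n=0$, and denote the rows of $c$ by $c_1,c_2$. Define $\theta^\circ\in\Theta$ by
\[
a=-I+\mathsf S,\qquad q=2I-\mathsf S-\mathsf S^\top,\qquad c_1=e_1^\top,\qquad c_2=0 .
\]
Its stationary covariance is $I$, and it fits the first channel exactly. Since $\Phi_*$ is diagonal, $L$ is even in $c_2$, and
\[
L(a,q,c_1,0)\geq L(\theta^\circ)>0
\]
for all $(a,q,c_1)$ and $\epsilon>0$.

When $\epsilon=0$, the model $\theta^\circ$ is exact, and the Hessian of $L$ in $c_2$ is the quadratic form
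\[
c_2\longmapsto\frac1{2\pi}\int_\R\frac1{(\Phi_*)_{11}}\left|\sum_{j=1}^n\frac{c_{2j}}{(1+i\omega)^j}+\frac{c_{21}}{1-i\omega}\right|^2d\omega .
\]
This form is positive definite. By continuity, for small $\epsilon$ the function $L$ is convex in $c_2$ on a product neighbourhood of $\theta^\circ$. Being even in $c_2$, it satisfies $L(a,q,c_1,c_2)\geq L(a,q,c_1,0)\geq L(\theta^\circ)$ there.
\end{proof}

This example uses exact independence of the channels. The next one is stable under perturbations of the true system.

\begin{theorem}{\bf (Failure of global convergence)}\label{theorem-trap}\\
Let $n=n_*=p=2$. There is a nonempty open set of true parameters, with $q_*$ positive definite, for each of which the following hold.
\begin{enumerate}
\item[(1)] The function $L$ has a local minimizer on $\overline\Theta$ with $L>0$. For almost every true parameter in this set, the minimizer has singular $q$.
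\item[(2)] There is a nonempty open set of starting points in $\Theta_1$ whose EM orbits satisfy $\inf_jL(\theta_j)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: A normal form.}
Consider the relatively open subset of $\overline\Theta$ where $a$ has distinct real eigenvalues and the first row of $c$ is nonzero on both eigenvectors. Fix $\eta,\epsilon>0$. A unique change of basis, continuous in $\theta$, brings such a model to the form
\begin{gather*}
a=-\diag(\lambda_1,\lambda_2),\qquad 0<\lambda_1<\lambda_2,\\
c=\begin{pmatrix}1&1\\\epsilon(u+v)&\epsilon(u-v)\end{pmatrix},\qquad
\Sigma=\eta\begin{pmatrix}w_1-\tau&\tau\\\tau&w_2-\tau\end{pmatrix}.
\end{gather*}
Call $x=(\lambda,w,\tau,u,v)$ admissible if the matrix $q_{ij}=(\lambda_i+\lambda_j)\Sigma_{ij}$ is positive semidefinite. This condition does not involve $\eta$ or $\epsilon$. For the true system, take
\[
\lambda=(1/2,\,2),\qquad w=(1,1),\qquad u=0,\qquad v=1,\qquad\tau=\tau_*,
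\]
where $\tau_*$ will be chosen below.

Write $(\Phi_\theta)_{11}=\varphi$ and $(\Phi_\theta)_{21}=\epsilon\psi$. Then
\begin{align}\label{eq-first}
\varphi=1+\eta\sum_{j=1}^2\frac{2\lambda_jw_j}{\omega^2+\lambda_j^2}.
\end{align}
The Schur complement of $\varphi$ in $\Phi_\theta$ is $s=1+O(\epsilon^2/(1+\omega^2))$. The integrand in (\ref{eq-L}) equals
\[
\left(\frac{\varphi_*}\varphi-\log\frac{\varphi_*}\varphi-1\right)
+\left(\frac{s_*}s-\log\frac{s_*}s-1\right)
+\frac{\epsilon^2\varphi_*}s\left|\frac\psi\varphi-\frac{\psi_*}{\varphi_*}\right|^2 .
\]
Consequently, uniformly on compact sets of admissible points,
\begin{align}\label{eq-expansion}
L=L_1(\lambda,w)+\epsilon^2L_2(x)+O(\epsilon^4),\qquad
L_2=\frac1{4\pi}\int_\R\left|\frac\psi\varphi-\frac{\psi_*}{\varphi_*}\right|^2\varphi_*\,d\omega .
\end{align}
Both functions are continuous and nonnegative. By (\ref{eq-first}), $L_1$ vanishes only at the true $(\lambda,w)$.

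\medskip\noindent\emph{Step 2: The function $L_2$ on $\{L_1=0\}$.}
On this set,
\[
q=\eta\begin{pmatrix}1-\tau&5\tau/2\\5\tau/2&4(1-\tau)\end{pmatrix}.
\]
Thus admissibility means $-4\leq\tau\leq4/9$. Equivalently,
\[
\zeta=-\frac{5\tau}{4(1-\tau)}\in[-1,1],
\]
and $q$ is nonsingular exactly when $|\zeta|<1$. With $d=(\omega^2+\frac14)(\omega^2+4)$, formula (\ref{eq-Phi}) gives
\begin{align*}
\psi&=\frac\eta d\left[5u(1+\omega^2)+3v\left\{(1-\tau)(1-\omega^2)-\tfrac52\tau i\omega\right\}\right]\\
&=\frac\eta d\left\{u'(1+\omega^2)+v'(1+i\zeta\omega)\right\},
\end{align*}
where $u'=5u-3v(1-\tau)$ and $v'=6v(1-\tau)$.

Let $\|\cdot\|$ be the $L^2$ norm for the measure $d\omega/(d^2\varphi_*)$, and put
\[
\alpha=\min_{t\in\R}\|1-t(1+\omega^2)\|^2>0,\qquad\beta=\|\omega\|^2 .
\]
At $\eta=0$, the substitution $\omega\mapsto1/\omega$ shows that $\|\omega^2\|=\|\omega\|$. The choice $t=1$ therefore gives the value $\beta$. It is not optimal, because $\omega^2$ and $1+\omega^2$ are not orthogonal. Hence $\alpha<\beta$ at $\eta=0$. Fix $\eta>0$ so small that this inequality persists, and choose $\tau_*$ so that
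\[
-1<\zeta_*<-\alpha/\beta .
\]

For fixed $\zeta$, the function $L_2$ is a strictly convex quadratic in $(u',v')$. Its minimum is $\eta^2/4\pi$ times
\[
\min_{v'}\left\{\alpha(v'-v'_*)^2+\beta(v'\zeta-v'_*\zeta_*)^2\right\}
=\alpha\beta(v_*')^2\,\frac{(\zeta-\zeta_*)^2}{\alpha+\beta\zeta^2}.
\]
The derivative in $\zeta$ has the sign of $(\zeta-\zeta_*)(\alpha+\beta\zeta\zeta_*)$, which is negative at $\zeta=1$. Thus $L_2$, restricted to admissible points with $L_1=0$, has a strict local minimizer $x^\circ$ with $\zeta=1$ and $L_2(x^\circ)>0$.

\medskip\noindent\emph{Step 3: A local minimizer of $L$.}
Let $\mathcal A$ be the set of admissible points in a small closed ball around $x^\circ$, and let $\mathcal A'$ be the set of those on the bounding sphere. Choose the radius so that $0<\lambda_1<\lambda_2$ and $w_1,w_2>0$ on the ball, and so that $x^\circ$ is the only minimizer of $L_2$ on $\mathcal A\cap\{L_1=0\}$. For small $\epsilon$ we have
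\begin{align}\label{eq-barrier}
0<\min_{\mathcal A}L<\min_{\mathcal A'}L .
\end{align}
Indeed, suppose that one of these inequalities failed along a sequence $\epsilon\to0$. By (\ref{eq-expansion}) and compactness, there would be either a point of $\mathcal A$ with $L_1=L_2=0$, or a point of $\mathcal A'$ with $L_1=0$ and $L_2\leq L_2(x^\circ)$. Both are impossible.

Fix such an $\epsilon$. By continuity, (\ref{eq-barrier}) holds for all true parameters in a neighbourhood of the chosen one. A minimizer over $\mathcal A$ is then a local minimizer on $\overline\Theta$ with $L>0$. By Theorem~\ref{main-theorem}(1) and Remark~\ref{remark-generic}, its $q$ is singular for almost every true parameter. This proves (1).

\medskip\noindent\emph{Step 4: EM cannot cross the barrier.}
Let $\mathcal K\subset\Theta_1$ be the set of models whose normal form belongs to $\mathcal A$. It is closed in the space of all pairs $(a,c)$. Indeed, a limit point has distinct negative eigenvalues, and its first channel has the density (\ref{eq-first}) with $w_1,w_2>0$. The first row of $c$ therefore sees both modes, and the normal form is continuous at that point.

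The set
\[
\mathcal O=\left\{\theta\in\mathcal K:\ L(\theta)<\min_{\mathcal A'}L\right\}
\]
is open. It is nonempty by (\ref{eq-barrier}), since $\Theta$ is dense in $\overline\Theta$. Take $\theta\in\mathcal O$ and consider the segment from $\theta$ to $\mathsf M(\theta)$. By (\ref{eq-descent}), its intersection with $\mathcal K$ equals its intersection with $\mathcal O$. This intersection is nonempty, open and closed, so it is the whole segment. Hence $\mathsf M(\mathcal O)\subset\mathcal O$, and $L\geq\min_{\mathcal A}L>0$ along every orbit starting in $\mathcal O$.
\end{proof}

\section{Further Applications}\label{section-application}

Part (3) of Theorem~\ref{main-theorem} involves only two derivatives, so it carries over to a finite record. For $\theta\in\Theta$, let
\[
m_t(\theta)=\int_0^tce^{f(t-s)}k\,dY_s,\qquad
\ell_T(\theta)=\int_0^Tm_t(\theta)^\top dY_t-\frac12\int_0^T|m_t(\theta)|^2dt .
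\]
This is the log-likelihood of the model started from $X_0\sim N(0,\gamma)$.

\begin{proposition}{\bf (Consistency of local maximizers)}\label{prop-consistency}\\
Let $n\geq n_*$, let $\mathcal K\subset\Theta$ be a compact set of minimal models, and let $\epsilon>0$. With probability tending to one as $T\to\infty$, every local maximizer of $\ell_T$ on $\Theta$ that belongs to $\mathcal K$ satisfies $L(\theta)<\epsilon$.
\end{proposition}

\begin{proof}
By Theorem~\ref{main-theorem}(3), the continuous function
\[
\max\{|\nabla L|,\,-\lambda_{\min}(\nabla^2L)\}
\]
is bounded below by a positive constant on the compact set $\mathcal K\cap\{L\geq\epsilon\}$. By Appendix~\ref{appendix-limit}, the first two derivatives of $-\ell_T/T$ converge in probability to those of $L$, uniformly on $\mathcal K$. With probability tending to one, no point of $\mathcal K\cap\{L\geq\epsilon\}$ satisfies the necessary conditions for a local maximum.
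\end{proof}

Thus, among minimal models that stay away from degeneracy, consistency does not require finding the global maximum. We leave open whether enough additional states always remove spurious maxima with singular noise, and whether population EM converges from almost every starting point when $p=1$. Our results also do not cover discrete-time models, where the observation noise must be estimated as well and the constraint on the gain takes a different form.

\appendix

\section{Proof of Theorem \ref{theorem-EM}}\label{appendix-EM}

We adapt arguments of \citet{AMA}, \citet{AK} and \citet{Lee}. We use the \L ojasiewicz inequality: if $L$ is real analytic, then near any point $\bar\theta$ there are $C>0$ and $\nu\in(0,1)$ such that
\begin{align}\label{eq-Loj}
|L(\theta)-\bar L|^\nu\leq C|\nabla L(\theta)|,\qquad\bar L=L(\bar\theta).
\end{align}

\medskip\noindent\emph{Proof of (1).}
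By Lemma~\ref{lemma-EM}, the decrease $L(\theta_j)-L(\theta_{j+1})$ is at least a positive multiple of $|\nabla L(\theta_j)|\,|\theta_{j+1}-\theta_j|$ for $\theta_j$ near $\bar\theta$. If also $L(\theta_{j+1})\geq\bar L$, then (\ref{eq-Loj}) and the concavity of $x^{1-\nu}$ give
\begin{align}\label{eq-length}
|\theta_{j+1}-\theta_j|\leq C'\left\{(L(\theta_j)-\bar L)^{1-\nu}-(L(\theta_{j+1})-\bar L)^{1-\nu}\right\}.
\end{align}
When $L(\theta_j)=\bar L$, both sides vanish by (\ref{eq-descent}).

Let $\bar\theta$ be an accumulation point of the orbit. Then $L(\theta_j)\geq\bar L$ for all $j$. Summing (\ref{eq-length}) from an index at which $\theta_j$ is close enough to $\bar\theta$, we see that the orbit stays near $\bar\theta$ and has finite length. It therefore converges to $\bar\theta$, which is a fixed point and hence a critical point.

\medskip\noindent\emph{Proof of (2).}
A local minimizer $\bar\theta$ is a fixed point. By the continuity of $\mathsf M$, the inequality $L(\theta_{j+1})\geq\bar L$ holds whenever $\theta_j$ is near $\bar\theta$. Summing (\ref{eq-length}) proves stability.

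Conversely, suppose that a stable fixed point $\bar\theta$ is not a local minimizer. Then some orbit with $L(\theta_0)<\bar L$ remains in a compact neighbourhood where (\ref{eq-Loj}) holds. By (1), it converges to a critical point with $L<\bar L$, which contradicts (\ref{eq-Loj}). Thus the stable fixed points are the local minimizers, and Theorem~\ref{main-theorem}(1) applies.

\medskip\noindent\emph{Proof of (3).}
Let $\bar\theta$ be a minimal critical point with $L(\bar\theta)>0$. Use the norm $\|\delta\|^2=\tr(\delta\Gamma\delta^\top)$, with $\Gamma$ evaluated at $\bar\theta$. The derivative
\[
D\mathsf M(\bar\theta)\delta=\delta-\nabla^2L(\bar\theta)[\delta]\,\Gamma^{-1}
\]
is self-adjoint. By Theorem~\ref{main-theorem}(3), it has an eigenvalue larger than one. Let $\delta^u$ denote the component of $\delta$ in the span of the eigenvectors whose eigenvalues have modulus larger than one, and let $\lambda>1$ be the smallest of these moduli. Choose a ball around $\bar\theta$ on which $\mathsf M-D\mathsf M(\bar\theta)$ is $\eta$-Lipschitz, with $\lambda-2\eta>1+2\eta$.

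Suppose that the difference of two points in the ball satisfies $\|\delta^u\|>\|\delta-\delta^u\|$. Then the difference of their images satisfies the same inequality, and $\|\delta^u\|$ grows by a factor of at least $\lambda-2\eta$. The two orbits cannot both remain in the ball. Hence the points whose orbits remain there lie on a Lipschitz graph of positive codimension, which is a null set. Countably many such balls cover all the critical points under consideration.

It remains to show that preimages of null sets under $\mathsf M$ are null. Since $\mathsf M$ is analytic and $\Theta_1$ is connected, it suffices to find one point where $D\mathsf M$ is invertible. We have $\mathsf M(a,0)=(a,0)$ for every $a$. At such a point the derivative is block triangular, with diagonal blocks equal to the identity and to the map
\[
c'\longmapsto\left(\int_\R\Phi_*c'K\,\frac{d\omega}{2\pi}\right)\Gamma^{-1}.
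\]
This map is injective, because $\tr(c'^\top\Phi_*c'K)>0$ for $c'\neq0$. Together with (1), this proves (3). \qed

\section{The limit of the log-likelihood}\label{appendix-limit}

Substituting the equation for $Y$ gives
\[
-\frac{\ell_T(\theta)}T=\frac1{2T}\int_0^T\left(|c_*X^*_t-m_t(\theta)|^2-|c_*X^*_t|^2\right)dt-\frac1T\int_0^Tm_t(\theta)^\top dW_t .
\]
Let $R_T(\theta)$ be the difference between this expression and
\[
\tfrac12\{\mathcal E(f,k,c)-\tr z(0)\},
\]
which equals $L(\theta)$ plus a constant by Lemma~\ref{lemma-prediction}.

On a closed ball in $\Theta$, every $\theta$-derivative of the kernel $ce^{ft}k$ decays exponentially in $t$, uniformly in $\theta$. Hence $X^*$ and any finite collection of derivatives of $m(\theta)$ are jointly Gaussian with exponentially decaying covariances. Each derivative of $m_t(\theta)$ also approaches its stationary version exponentially fast in $L^2$. Wick's formula for the first integral and It\^o's isometry for the second therefore give
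\[
\sup_\theta E\big[|\partial^\alpha R_T(\theta)|^2\big]=O(1/T)
\]
on the ball, for every multi-index $\alpha$. After integration in $\theta$, the Sobolev embedding theorem shows that $\ell_T$ has a smooth version and that $R_T\to0$ in probability in the $C^2$ norm on the ball. A finite covering gives the same conclusion on every compact subset of $\Theta$.

\end{document}
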